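# How Deep and How Wide: The Cost of Subsequence Associations in Error-Tolerant Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can associate an output with a scattered trigger only if it can tell whether the trigger occurs in its input. We study the depth and attention width that this takes for a worst-case trigger of $k$ tokens. Our model is a softmax transformer with unrestricted position-wise maps, whose answer must survive a constant relative error in its attention sums. Fix a depth $L\ge2$, and let the vocabulary size and the logarithm of the context length $n$ be at least $k^{1/(L-1)}$. Then width $\exp(\Omega(k^{1/(L-1)}))$ is necessary, and width $\exp(O(k^{1/(L-1)}\log k))\log^2n$ is sufficient. With at least $k$ vocabulary items, $n=2^k$ and width a sufficiently large polynomial in $k$, the optimal depth is $\Theta(\log k/\log\log k)$. The lower bounds need no complexity assumption, allow any attention mask, and hold on average over an explicit input distribution. They extend to exact arithmetic when Lipschitz constants count toward model size. On that distribution, the next-token probabilities of an undersized model are almost independent of whether the trigger is present.

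## 1 Introduction

Large language models often answer on the strength of a few scattered prompt tokens. Sun et al. (2025) build an account of hallucination on this observation: a model errs when a misleading subsequence is more strongly associated with the output than the faithful one. In their running example, a short cue about a successful singer overrides a longer cue that also gives the singer's birthplace. Before the longer cue can win, the model must be able to detect it.

The cost of this detection has remained unclear. Sun et al. propose a construction of depth $O(\log k)$ for subsequences of length $k$, which repeatedly joins two halves. They give no lower bound. Their joining step also does not check that the left half ends before the right half begins, so it reports `abcd` in the text `acbd`. Existing transformer lower bounds concern other tasks or more restricted models (Section 5).

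This leaves a basic question: *How long a subsequence can a transformer of a given depth and width recognize?* For transformers that tolerate small relative errors in attention, the answer at a fixed depth $L$ is roughly
$$k\approx(\log\text{width})^{L-1},$$
provided the vocabulary and context are large enough. Our contributions are as follows, all under this tolerance requirement unless stated otherwise.

- **A Law for Every Fixed Depth.** Theorem 2.2 determines the logarithm of the required width up to a factor $O(\log k)$. It also shows how a small vocabulary caps the cost.
- **The Optimal Depth.** Theorem 2.3 shows that, for long contexts and large vocabularies, the least depth at width $W$ is $\Theta(\log k/\log\log W)$, for $W$ from polynomial to exponential in $k$. At polynomial width, logarithmic depth is therefore more than necessary by a factor of order exactly $\log\log k$.
- **Constructions.** Section 3 shows how one attention layer joins $q$ pieces of a trigger at once, with $k^{O(q)}\log n$ heads.
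- **An Architectural Cause of Hallucination.** Section 4 gives prompts on which every undersized model is at chance, whatever its training. A Lipschitz version holds in exact arithmetic.

## 2 Foundation of the Depth–Width Law

This section answers two questions: a) how wide must a transformer of a given depth be (Section 2.1), and b) how deep must a transformer of a given width be (Section 2.2)? All proofs are in Appendix A. Logarithms are to base 2.

**Setting.** An input is a sequence $\mathbf s=[x_1,x_2,\dots]$ of at most $n$ tokens from a vocabulary $\mathcal V$. We write $\tilde{\mathbf s}\sqsubseteq\mathbf s$ if the *trigger* $\tilde{\mathbf s}$ can be obtained from $\mathbf s$ by deleting tokens.

Position $t$ starts in state $h_t=e(x_t,t)$. Each of $L$ layers has $H$ heads with values in $\mathbb R^d$. A head outputs
$$a_t=\sum_r\alpha_{t,r}\,\nu(h_r),\qquad \alpha_{t,r}\propto\exp\kappa(h_t,h_r),$$
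where $r$ ranges over a fixed set of visible positions that includes $t$. In a decoder these are the positions $r\le t$. The new state is a function $g$ of $h_t$ and the $H$ head outputs. A readout of the last state gives the probability of answering "present". The *width* is $W=Hd$, and the *depth* counts attention layers.

In the lower bounds, the maps $e,\kappa,\nu,g$ and the readout are arbitrary measurable functions. They may depend on the layer, head, positions and trigger, and the states may have any dimension. This covers residual connections, normalization, all positional encodings and arbitrarily large weights.

**Definition 2.1 (Tolerant Detection).** Let $0<\eta\le1$. An *$\eta$-perturbed run* may replace each coordinate $a_{t,i}$ of each head output by any number within distance
$$\eta\sum_r\alpha_{t,r}\,|\nu_i(h_r)|$$
of it. The *$\eta$-robust accuracy* on an input is the infimum, over such runs, of the probability of correctly answering whether $\tilde{\mathbf s}\sqsubseteq\mathbf s$. A transformer *detects $\tilde{\mathbf s}$ with tolerance $\eta$* if this accuracy is 1 on every input of length at most $n$.

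The perturbation is what results when each term of the attention sum has relative error $\eta$, as in the usual error model for floating-point arithmetic. Small signals are preserved, including the signal $1/n$ that one token contributes under uniform attention.

### 2.1 Width Needed at a Given Depth

Let $W^*(L,k,n)$ be the least $W$ such that every trigger of length at most $k$ over $\mathcal V$ is detected with tolerance $1/4$ by some $L$-layer transformer of width at most $W$.

**Theorem 2.2 (Depth–Width Law).** *There are absolute constants $c,C>0$ with the following property. Let $L\ge2$ and $m=\min\{|\mathcal V|,\,k^{1/(L-1)}\}$. If $m\ge CL^3$ and $n\ge2^m$, then*
$$2^{cm/L}\;\le\;W^*(L,k,n)\;\le\;k^{Cm}\log^2n .$$

**Insight.** Fix $L$, and take $|\mathcal V|\ge k$ and $n=2^{\lceil k^{1/(L-1)}\rceil}$. Then $L$ layers need width $n^{\Omega(1/L)}$, while $L+1$ layers suffice at width $n^{o(1)}$. Subsequence detection thus separates every two consecutive depths from two onward in this model.

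### 2.2 Depth Needed at a Given Width

**Theorem 2.3 (Optimal Depth).** *There is an absolute constant $C$ such that the following holds for all large $k$. Let $|\mathcal V|\ge k$, $n=2^k$ and $k^C\le W\le2^k$. The least depth at which every trigger of length at most $k$ can be detected with width at most $W$ and tolerance $1/4$ is*
$$\Theta\!\left(\frac{\log k}{\log\log W}\right).$$

> **Takeaway.** At a fixed depth, the length of the triggers that can always be detected grows only polylogarithmically with width. Each added layer raises the exponent by one.

## 3 Build Subsequence Associations

**Goal.** We want each position to know whether the trigger has occurred so far.

**Theorem 3.1 (Constructions).** *Let $k\ge16$ and $n\ge2$. Every trigger of length at most $k$ is detected with tolerance $1/4$ by a decoder with dot-product attention, in each of the following sizes:*

- *(a) any depth $L\ge2$ and width $k^{O(k^{1/(L-1)})}\log^2n$;*
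- *(b) depth 2 and width $k^{O(|\mathcal V|)}\log^2n$;*
- *(c) depth $O(\log k/\log\log k)$ and width $(k\log n)^{O(1)}$.*

*The parameters may depend on $n$. The state dimension and the sizes of the feed-forward ReLU networks are polynomial in the stated width bound. The internal depth of these networks is not restricted.*

For a set $\mathcal S$ of triggers, we run $|\mathcal S|$ copies side by side. Position $t$ can then output the feature sought by Sun et al.: the sum of prescribed embeddings of those triggers that occur in the first $t$ tokens and end in $x_t$.

**Latest starts.** Write $\mathbf s_{(r,t]}=[x_{r+1},\dots,x_t]$. For a nonempty word $u$, let $\lambda_u(t)$ be the largest $r\ge0$ with $u\sqsubseteq\mathbf s_{(r,t]}$, or $-1$ if there is none. In particular $\lambda_u(0)=\lambda_u(-1)=-1$. Then
$$\lambda_{uv}=\lambda_u\circ\lambda_v. \tag{1}$$
Joining $q$ pieces therefore means following $q$ pointers, which appears to need several layers.

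**Following all pointers at once.** Define
$$A_u(r)=\{\lambda_{u'}(r):u'\text{ is a nonempty prefix of }u\}.$$
We will show that the target of a pointer belongs to this set at every position that the pointer jumps over. A head that guesses short hashes of the targets can therefore exclude all positions that were jumped over. The most recent remaining position is the one it wants.

**Algorithm 1: one joining layer.** The input is a word $v=u_1\cdots u_b$ with $b\le q$, and a family $\mathcal F$ of hash functions into $\{1,\dots,R\}$. Every position $r$ knows $\lambda_{u_i}(r)$ and $A_{u_i}(r)$. Position $t$ does the following.

1. For each $f\in\mathcal F$, each guess $\rho\in\{1,\dots,R\}^q$ and each $j\le b$, use one head. It finds the latest position $r_j\le t$ that minimizes the penalty $\#\{i:j<i\le b,\ \rho_i\in f(A_{u_i}(r_j))\}$. It returns $r_j$ and $\lambda_{u_j}(r_j)$.
2. Accept $(f,\rho)$ if $r_b=t$ and $r_{j-1}=\lambda_{u_j}(r_j)$ for all $1<j\le b$.
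3. Output $\lambda_{u_1}(r_1)$ for any accepted pair, or $-1$ if none is accepted.

Part (c) first compresses long stretches of the input. It then distributes the guesses $\rho$ over the positions that this frees.

## 4 Limits and Analysis

### 4.1 Triggers That Shallow Models Cannot See

**Theorem 4.1 (Average-Case Lower Bound).** *There is an absolute constant $C_0$ with the following property. For integers $L\ge2$ and $q\ge C_0L^2$, there is an explicit trigger $\tilde{\mathbf s}$ of length $4(2q+1)^{L-1}-1$ and an explicit input distribution such that:*

1. *The inputs have a common length of at most $2^{(q+3)L}$. Together with the trigger, they use $2q(L-1)+4$ distinct tokens.*
2. *The trigger is present with probability exactly $1/2$.*
3. *Every $L$-layer transformer with $W/\eta^2\le2^{q/5}$ has expected $\eta$-robust accuracy at most $\frac12+2^{1-q/2}$.*

*Claims 2 and 3 also hold for any trigger of this length whose tokens are all distinct, with one further token available and inputs of length at most $2^{3qL}$.*

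**Insight.** A subsequence test can perform a table lookup. Looking up one of $2^q$ entries multiplies the trigger length by only about $2q$. We nest $L$ lookups. A narrow attention layer cannot inspect a noticeable fraction of a table, so it gets past at most one level of the nesting. The innermost lookup costs just three tokens, which explains the exponent $L-1$.

### 4.2 Vanishing Associations in Exact Arithmetic

For a next token $y$, the association measure of Sun et al. is
$$\Psi(y,\tilde{\mathbf s})=\log\frac{\mathbb P(y\mid\tilde{\mathbf s}\sqsubseteq\mathbf s)}{\mathbb P(y)}.$$

**Corollary 4.2 (Vanishing Association).** *Take $L$, $q$ and the distribution from Theorem 4.1, and an $L$-layer transformer run in exact arithmetic. Let $\Lambda\ge1$. Suppose that its scores, values, updates and next-token probabilities are $\Lambda$-Lipschitz in the sup norm, and that its values are bounded by $\Lambda$. If $W(2\Lambda)^{4L}\le2^{q/40}$, then every token $y$ satisfies*
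$$\bigl|\mathbb P(y\mid\tilde{\mathbf s}\sqsubseteq\mathbf s)-\mathbb P(y)\bigr|\le2^{1-q/40}.$$

Thus $\Psi(y,\tilde{\mathbf s})\to0$ as $q\to\infty$ whenever $\mathbb P(y)$ stays bounded away from zero. Suppose $y$ is the faithful continuation exactly when the trigger is present. Then the model is wrong on almost half of these prompts, or more.

A standard pre-norm transformer with a fixed positive normalization constant, and with weights and dimensions at most $B$, meets the hypothesis with $\Lambda=\mathrm{poly}(B)$. This bound does not depend on the context length.

> **Takeaway.** An association can be absent for purely architectural reasons. In that case no amount of training data will create it within the same size bounds.

## 5 Summary of Related Work

**Subsequences and depth.** Sun et al. (2025) pose the embedding problem studied here. We do not use their theorem. Yang, Cadilhac and Chiang (2025) prove a depth hierarchy for fixed-precision transformers using subsequence languages, for which the required depth is linear in the subsequence length. Their parameters are independent of $n$, and their positional encodings are restricted. Our constructions compute with $O(\log n)$-bit positions, so the results are consistent. Yang, Chiang and Angluin (2024) prove a hierarchy for masked hard attention.

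**Lower bounds for softmax attention.** Sanford, Hsu and Telgarsky (2024) prove a conditional logarithmic depth bound for $k$-hop induction. Chen, Peng and Wu (2024) prove unconditionally that $L$-layer decoders cannot solve a sequential composition task when width times precision is at most $n^{2^{-4L}}$. Their bound needs no tolerance but relies on the causal mask. Ours needs tolerance, but gives $W/\eta^2\ge n^{\Omega(1/L)}$ for every mask and on average. Simulations by constant-depth circuits are known for hard attention (Hao et al., 2022) and for constant precision (see Svete et al., 2026). Obtaining the exponent $1/(L-1)$ requires accounting for each attention layer exactly.

**Borrowed techniques.** Our layer-by-layer restriction follows the circuit depth hierarchies of Håstad (1986) and Rossman, Servedio and Tan (2015). Hahn (2020) applied restrictions to hard attention. We use the decision list compression of Lovett, Wu and Zhang (2021), and Cohen's (1997) estimation of sums by exponential minima. Encoding formulas in sequence comparison is a known idea (Abboud and Bringmann, 2018). Algorithm 1 is in the spirit of representative families (Monien, 1985) and color coding (Alon et al., 1995).

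## 6 Conclusion

For error-tolerant transformers with long contexts and large vocabularies, we determined the optimal depth of subsequence detection up to a constant factor. At each fixed depth, we determined the logarithm of the optimal width up to a factor $O(\log k)$. Closing that gap remains open.

Our lower bound says nothing about models that are both non-Lipschitz and dependent on much finer precision than $2^{-q/10}$. For encoders, removing this restriction meets a circuit complexity barrier of the kind described by Chen, Peng and Wu. Finally, the results are asymptotic and the hard prompts are synthetic. They do not show how often this failure occurs on natural text.

## Appendix A. Theoretical Details

### A.1 Notations

A *piece* is a nonempty contiguous part of the trigger. There are at most $k^2$ pieces. A position *knows* a quantity if its state contains the binary encoding of that quantity. The *blank* $\circ$ is a token outside the trigger.

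Our constructions use two kinds of heads, both with values in $\{0,1\}^d$.

- A *recency head* gives position $r$ the score $r-(n+1)\pi(r)$, where $\pi(r)\ge0$ is an integer penalty. Its maximizer is the latest position of least penalty.
- A *reading head* gives position $r$ the score $2pr-r^2$, where the query specifies $p\le t$. Its maximizer is $p$.

In both cases the scores are integers, the maximum is attained once, and no score is attained more than twice. After multiplying the scores by 3, the softmax weight away from the maximizer is at most $2\sum_{j\ge1}e^{-3j}<1/8$. In a $1/4$-perturbed run, each output coordinate is therefore within $3/8$ of the maximizer's bit. A ReLU clamp recovers that bit exactly.

Keys and queries are written into the state by the preceding position-wise map. All other operations below are Boolean computations of size polynomial in the width bound, which ReLU networks simulate exactly.

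### A.2 Decoder-only Transformer as Subsequence Detector

**Lemma A.1.** *There are $R\le8k^4$ and a family $\mathcal F$ of $O(k^2\log n)$ maps $\{-1,\dots,n\}\to\{1,\dots,R\}$, each linear over $\mathbb F_2$ on binary encodings, such that every set of at most $2k^2$ points is mapped injectively by some $f\in\mathcal F$.*

*Proof.* Put $K=2k^2$, and let $R$ be the power of two in $[K^2,2K^2)$. A random linear map identifies a given pair of distinct points with probability $1/R$. It is therefore injective on a given set of at most $K$ points with probability at least $1/2$. There are at most $(n+3)^K$ such sets. By a union bound, some choice of $\lceil K\log(n+3)\rceil+1$ maps works. ∎

**Lemma A.2.** *If $\lambda_u(t)=p\ge0$, then $p\in A_u(r)$ for every $r$ with $p<r\le t$.*

*Proof.* Split an embedding of $u$ in $\mathbf s_{(p,t]}$ at $r$. This gives $u=u'u''$ with $u'\sqsubseteq\mathbf s_{(p,r]}$ and $u''\sqsubseteq\mathbf s_{(r,t]}$. If $u'$ were empty, or if $\lambda_{u'}(r)>p$, then $u\sqsubseteq\mathbf s_{(p+1,t]}$. That contradicts the maximality of $p$. Hence $u'$ is nonempty and $\lambda_{u'}(r)=p$. ∎

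**Lemma A.3.** *Let $2\le q\le k$. Suppose every position knows $\lambda_u$ for all pieces of length at most $a$. After one more layer, of width $k^{O(q)}\log^2n$, every position knows $\lambda_v$ for all pieces of length at most $qa$.*

*Proof.* Split each such $v$ into $b\le q$ pieces $u_1,\dots,u_b$ of length at most $a$, and run Algorithm 1 with the family from Lemma A.1. Prefixes of pieces are pieces, so the sets $A_{u_i}(r)$ are known. There are at most $k^2|\mathcal F|R^qq$ recency heads, each returning $O(\log n)$ bits.

By (1), any accepted pair gives the correct value $\lambda_v(t)$. If no pair is accepted, the output is $-1$. It remains to show that some pair is accepted when $\lambda_v(t)\ge0$.

Put $p_b=t$ and $p_{i-1}=\lambda_{u_i}(p_i)$. Then $0\le p_0<p_1<\dots<p_b$. Choose $f\in\mathcal F$ injective on
$$\{p_0,\dots,p_{b-1}\}\cup\bigcup_{1\le i,j\le b}A_{u_i}(p_j),$$
a set of at most $q+qk\le2k^2$ points. Put $\rho_i=f(p_{i-1})$ for $i\le b$. We claim that head $j$ returns $p_j$.

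For $i>j$, every element of $A_{u_i}(p_j)$ is smaller than $p_j\le p_{i-1}$. By injectivity, $\rho_i\notin f(A_{u_i}(p_j))$. So $p_j$ has penalty zero.

Every position $r$ with $p_j<r\le t$ lies in $(p_{i-1},p_i]$ for some $i>j$. By Lemma A.2, $p_{i-1}\in A_{u_i}(r)$, so $r$ has positive penalty. This proves the claim, and $(f,\rho)$ is accepted. ∎

**Proof of Theorem 3.1(a).** The first layer computes $\lambda_a$ for each token $a$ of the trigger, using a recency head with penalty $\mathbf 1[x_r\ne a]$. Now apply Lemma A.3 a total of $L-1$ times with $q=\lceil k^{1/(L-1)}\rceil$. The trigger is present exactly when $\lambda_{\tilde{\mathbf s}}(t)\ge0$. ∎

**Proof of Theorem 3.1(b).** Write the trigger as $a_1\cdots a_b$, and let $\Sigma$ be its set of tokens. Use the same first layer. In the second layer, use one recency head for each $f\in\mathcal F$ and $\rho\in\{1,\dots,R\}^\Sigma$, with penalty $\#\{a\in\Sigma:f(\lambda_a(r))\ne\rho_a\}$. It returns the record $(r,(\lambda_a(r))_{a\in\Sigma})$. The width is $k^{O(|\mathcal V|)}\log^2n$.

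Put $p_b=t$ and $p_{i-1}=\lambda_{a_i}(p_i)$. Fix $j\ge1$ with $p_j\ge1$. Choose $f$ injective on $\{p_j,\dots,p_b\}\cup\{\lambda_a(p_j):a\in\Sigma\}$, and let $\rho_a=f(\lambda_a(p_j))$. Then $p_j$ has penalty zero.

Any later position $r\le t$ lies in some $(p_{i-1},p_i]$ with $i>j$. There $\lambda_{a_i}(r)=p_{i-1}>\lambda_{a_i}(p_j)$, so its penalty is positive. Hence the record of $p_j$ is returned. The feed-forward map follows the chain through the returned records and tests whether $p_0\ge0$. ∎

**Proof of Theorem 3.1(c).** A *digest* of a text is a subsequence of at most $k^3$ trigger tokens that contains the same pieces as the text, padded with blanks to length $k^3$. One is obtained by keeping one embedding of each piece that occurs. Replacing a contiguous part of a text by its digest does not change which pieces the text contains. So a digest of a concatenation can be computed in polynomial time from digests of its parts.

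Let $q=\lceil\sqrt{\log k}\,\rceil$. Cut the positions into *chunks* of length $P=k^3(R^q+1)$. Cut each chunk into $k^3$ *teams*. A team consists of $R^q$ *workers*, one for each guess $\rho$, followed by a *leader*. These roles depend only on the position.

*Step 1: compress.* After $i$ layers, position $t$ knows a digest of those of the last $k^i$ tokens up to $t$ that lie in its chunk. To pass from $i$ to $i+1$, it reads the positions $t-jk^i$, for $0\le j<k$, that lie in its chunk. After $\lceil\log_kP\rceil=O(q)$ layers, each position knows a digest of its chunk up to itself.

*Step 2: spread.* In one layer, the $i$-th leader of each chunk reads the $i$-th token of the preceding chunk's digest. Leaders in the first chunk take blanks. The leaders now hold a *virtual text* $x'_1,x'_2,\dots$, with one token per team. Its prefix through chunk $c$ contains the same pieces as the first $c-1$ chunks of the real text.

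*Step 3: join.* We compute $\lambda$ for the virtual text at the leaders. Non-leaders are excluded from attention by a penalty larger than all other penalties. Single tokens take one layer, as before. Each application of Lemma A.3 takes two layers.

In the first layer, worker $\rho$ of team $\tau$ runs the heads of Algorithm 1 for its own $\rho$ and all $v,f,j$. The leaders visible to it are those of teams $1,\dots,\tau-1$, so it performs the acceptance test for virtual time $\tau-1$. Workers in team 1 reject. The penalty is
$$\sum_{j<i\le b}\ \sum_{z=1}^R\mathbf 1[\rho_i=z]\cdot\mathbf 1[z\in f(A_{u_i}(r))],$$
a dot product of dimension at most $qR$. There are at most $k^2|\mathcal F|q$ heads.

In the second layer, for each $v$, leader $\tau$ reads the latest worker that accepted a pair for $v$. If such a worker exists in its own team, it supplies $\lambda_v(\tau-1)$. Otherwise $\lambda_v(\tau-1)=-1$. The leader then accounts for its own token by
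$$\lambda_{va}(\tau)=\begin{cases}\lambda_v(\tau-1)&\text{if }x'_\tau=a,\\ \lambda_{va}(\tau-1)&\text{otherwise,}\end{cases}$$
where $\lambda_v(\tau-1)$ means $\tau-1$ if $v$ is empty. After $1+2\lceil\log_qk\rceil$ layers, every leader knows which pieces its virtual prefix contains.

*Step 4: combine.* A position in chunk $c+1$ reads the last position of chunk $c$. That leader knows which pieces occur in chunks $1,\dots,c-1$, and knows a digest of chunk $c$. Together with the position's own digest, this determines whether the trigger has occurred. In the first chunk, the position's own digest suffices.

The depth is $O(q+\log k/\log q)=O(\log k/\log\log k)$. Every layer has width $(k\log n)^{O(1)}$. ∎

### A.3 Proof of Theorem 4.1

Put $N=2^q$. We take $C_0$ large enough for each estimate below.

#### A.3.1 The hard distribution

Consider a tree with $L$ levels of lookup gates. Each gate has $N$ data inputs and an address, and outputs the data input that the address selects.

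- At level 1, the data inputs are independent uniform bits, called *data bits*. The address is an independent uniform element of $\{1,\dots,N\}$.
- At level $\ell\ge2$, a gate has $N+q$ children of level $\ell-1$, with disjoint subtrees. Of these, $N$ supply the data inputs and $q$ supply the bits of the address.

The value of the root is a uniform bit. We encode it as a subsequence test.

**Lemma A.4.** *Let $\alpha\ne\beta$ be tokens absent from the words $u,v,X,X',Y,Y'$. Suppose exactly one of $X,X'$ contains $u$. Then*
$$u\,\alpha\,v\,\beta\,u\ \sqsubseteq\ X\,\alpha\,Y\,\beta\,u\,\alpha\,Y'\,\beta\,X'$$
*holds if and only if either $u\sqsubseteq X$ and $v\sqsubseteq Y$, or $u\sqsubseteq X'$ and $v\sqsubseteq Y'$.*

*Proof.* There are three ways to match $\alpha$ and $\beta$ in order. Using the first $\alpha$ and first $\beta$ is possible exactly when $u\sqsubseteq X$ and $v\sqsubseteq Y$, since the middle copy of $u$ completes the embedding. Symmetrically, using the second $\alpha$ and second $\beta$ is possible exactly when $v\sqsubseteq Y'$ and $u\sqsubseteq X'$. Using the first $\alpha$ and second $\beta$ requires both $u\sqsubseteq X$ and $u\sqsubseteq X'$, which is excluded. ∎

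We build a word $u_\ell$ and, for each level-$\ell$ gate $G$ and $e\in\{0,1\}$, a text $X_G^e$ of a fixed length $n_\ell$, such that
$$u_\ell\sqsubseteq X_G^e\iff G\text{ has value }e. \tag{2}$$

At level 1, let $u_1=\mathtt{abc}$. The text consists of $N$ triples. In triple $j$, the first and third tokens are $\mathtt a$ and $\mathtt c$ if $j$ is the address. The second is $\mathtt b$ if data bit $j$ equals $e$. All other tokens are blank. Then (2) holds, with $n_1=3N$.

At level $\ell\ge2$, write $u=u_{\ell-1}$ and take $2q$ fresh tokens $\alpha_j,\beta_j$. Define
$$v_0=u,\qquad v_j=u\,\alpha_j\,v_{j-1}\,\beta_j\,u,\qquad u_\ell=v_q.$$
Start with the $N$ texts $X^e_{G'}$ of the data children $G'$. At stage $j=1,\dots,q$, pair the texts whose indices differ only in bit $j$. Join each pair by Lemma A.4, taking $X,X'$ to be the texts $X^1,X^0$ of address child $j$, and $Y$ to be the member of the pair whose bit $j$ is 1. The one text left after stage $q$ satisfies (2).

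We have $|u_\ell|+1=(2q+1)(|u_{\ell-1}|+1)$, so $|u_L|=4(2q+1)^{L-1}-1$. Since $|u_{\ell-1}|\le n_{\ell-1}$ and $4\le n_{\ell-1}$, a stage turns text length $T$ into at most $2T+4n_{\ell-1}$. Hence $n_\ell\le5Nn_{\ell-1}$ and $n_L\le(5N)^L\le2^{(q+3)L}$.

Take $\tilde{\mathbf s}=u_L$ and $\mathbf s=X^1_{\mathrm{root}}$. Claims 1 and 2 follow.

Now let $d_1\cdots d_k$ be a trigger of $k=|u_L|$ distinct tokens. Replace each token $x$ of $\mathbf s$ by a block that lists, in decreasing order of $i$, those $d_i$ for which the $i$-th token of $u_L$ is $x$. Pad each block with blanks to length $k$. An embedding of $d_1\cdots d_k$ uses at most one token per block, so it exists exactly when $u_L\sqsubseteq\mathbf s$. The new length is at most $(5N)^{2L}\le N^{3L}$.

From here on, $n$ denotes the length of the hard input. Both versions have the following property.

**(P)** We have $n\le N^{3L}$. Each position takes at most two token values, and its token is a function either of a single data bit or of the level-1 addresses alone.

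#### A.3.2 One layer removes at most one level

A *selection network* is defined like a transformer, except for its heads. A head selects the visible position $r$ that maximizes an arbitrary function of $(t,r,h_t,h_r)$, breaking ties toward smaller $r$. It returns $(r,h_r)$.

We use the following published result. A *decision list* of width $\omega$ is an ordered list of rules, each a conjunction of at most $\omega$ literals, whose last rule is always true.

**Lemma A.5 (Lovett, Wu and Zhang, 2021; Lemma 2.7 of the arXiv version).** *For every decision list of width $\omega\ge1$ and every $0<\varepsilon<1$, there is a set of $(2+\frac1\omega\log\frac1\varepsilon)^{O(\omega)}$ rules that contains the first satisfied rule with probability at least $1-\varepsilon$ on a uniform input.*

**Lemma A.6.** *On an input distribution with property (P), an $L$-layer selection network with $M\le N^{1/4}$ heads per layer guesses the root value with probability at most $\frac12+N^{-1/2}+2L/N$.*

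*Proof.* The *context* of a gate consists of its address and the values of its unselected data inputs. Let $\mathcal C_\ell$ record the contexts of all gates of level at most $\ell$, with $\mathcal C_0$ empty. Let $z^\ell$ be the vector of level-$\ell$ gate values, and let $z^0$ be the data bits.

The inputs of a gate are in bijection with the pairs (context, value). By induction, given $\mathcal C_\ell$, the vector $z^\ell$ is uniform. For $\ell<L$, the level-$(\ell+1)$ addresses are then independent and uniform.

Put $\omega=8L$. In round $\ell$ we construct approximate states $\hat h_t^\ell$. For $\ell<L$, unless the construction aborts, we also construct sets $I_t^\ell$ of at most $\omega$ level-$\ell$ gates, determined by $\mathcal C_\ell$. Given $\mathcal C_\ell$, the state $\hat h_t^\ell$ will depend only on the bits of $z^\ell$ in $I_t^\ell$.

Initially $\hat h_t^0$ is the true state, and $I_t^0$ consists of the data bit on which the token depends, if any. The initial states of the other positions may depend on the level-1 addresses.

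*Step 1: each position depends on few inputs.* First let $\ell\ge2$, and fix a value of $\mathcal C_{\ell-1}$ for which the construction has not aborted. Fix a position $t$, a head, and an assignment to the bits in $I_t^{\ell-1}$. This fixes the query state.

For each visible position $r$ and each assignment to $I_r^{\ell-1}$, create a rule asserting that assignment. Each rule determines a score. Order the rules by decreasing score, then by increasing $r$, and append an always-true rule. Whenever $z^{\ell-1}$ agrees with the fixed assignment, the first satisfied rule identifies the position that the head selects on the states $\hat h^{\ell-1}$.

For $\ell=1$, form one list for each head and each of the at most two possible states of $t$. Include only positions whose token depends on a data bit. These lists do not depend on the addresses. If the head selects such a position, it is the one identified by the first satisfied rule.

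In both cases, apply Lemma A.5 to each list with $\varepsilon=N^{-8L}$. It keeps $(2+q)^{O(L)}$ rules. Let $J_t$ consist of $I_t^{\ell-1}$ and all variables in the kept rules of all lists of position $t$. Then $J_t$ is determined by $\mathcal C_{\ell-1}$. Since $q\ge C_0L^2$,
$$|J_t|\le\omega+2^\omega M\,\omega\,(2+q)^{O(L)}\le N^{1/2}.$$

Define $\hat h_t^\ell$ by applying layer $\ell$ to the states $\hat h^{\ell-1}$, allowing position $t$ to select only visible positions $r$ with $I_r^{\ell-1}\subseteq J_t$. These include $t$ itself and all visible positions with empty $I_r^{\ell-1}$. The result depends only on the bits in $J_t$, and also on the level-1 addresses if $\ell=1$.

This restriction changes a selection only if the first satisfied rule of some list was not kept. By a union bound, that has probability at most $n2^\omega M\varepsilon\le1/N$.

*Step 2: few of these inputs survive.* Reveal $\mathcal C_\ell$. Among the bits of $z^{\ell-1}$, only the selected data inputs remain undetermined, and each equals the value of its gate. Let $I_t^\ell$ be the set of gates whose selected data input lies in $J_t$. Given $\mathcal C_\ell$, the state $\hat h_t^\ell$ depends only on the values of these gates.

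Given $\mathcal C_{\ell-1}$, any $\omega+1$ distinct bits are all selected with probability either $0$ or $N^{-(\omega+1)}$. Therefore
$$\mathbb P(|I_t^\ell|>\omega)\le(|J_t|/N)^{\omega+1}\le N^{-4L}.$$
For $\ell<L$, abort if $|I_t^\ell|>\omega$ for some $t$. This has probability at most $nN^{-4L}\le1/N$.

*Step 3: the root is missed.* In round $L$ there is only one gate. Its selected input lies in $J_n$ with probability at most $N^{-1/2}$. Consider the event that this does not happen and that no round aborted. This event is determined by $\mathcal C_L$, and on it $\hat h_n^L$ is determined by $\mathcal C_L$. Given $\mathcal C_L$, the root value is uniform. So on this event, the readout of $\hat h_n^L$ is correct with probability exactly $1/2$.

The approximate states equal the true states unless some restriction in Step 1 changed a selection. Adding the failure probabilities over all rounds proves the lemma. ∎

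#### A.3.3 From softmax to selection

**Lemma A.7.** *Given an $L$-layer transformer with $W/\eta^2\le N^{1/5}$ and an input length $n\le N^{3L}$, there is a random $L$-layer selection network with at most $N^{1/4}$ heads per layer and the following property. On each input, with probability at least $1-1/N$, its run is an $\eta$-perturbed run of the transformer.*

*Proof.* Fix a layer and a position, and condition on the randomness of earlier layers. A coordinate of a head output equals $(Z^+-Z^-)/Z$, where
$$Z=\sum_re^{\kappa(h_t,h_r)},\qquad Z^\pm=\sum_re^{\kappa(h_t,h_r)}\max\{\pm\nu_i(h_r),0\}.$$
Over all heads there are at most $3W$ such sums. Each has the form $\mu=\sum_r\mu_r$, where $\mu_r\ge0$ is a function of $(t,r,h_t,h_r)$.

Draw fresh independent standard exponential variables $E_r$ and build them into the network. One selection head can then maximize $\mu_r/E_r$, and the position can compute the maximum $Y$. If $\mu=0$, then $Y=0$, and we estimate $\mu$ by zero. Otherwise $\mu/Y$ is a standard exponential variable.

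Use $S$ independent heads and estimate $\mu$ by $\hat\mu=S/\sum_{j\le S}Y_j^{-1}$. Then $\mu/\hat\mu$ is the mean of $S$ standard exponential variables. By the Chernoff bound, it lies in $[1-\eta/3,\,1+\eta/3]$ except with probability $2e^{-S\eta^2/27}$.

Take $S=\lceil27\eta^{-2}\ln(6WLnN)\rceil$. With probability at least $1-1/N$, all of the at most $3WLn$ estimates have this accuracy. In that case $\hat Z^\pm/\hat Z$ lies within a factor $1\pm\eta$ of $Z^\pm/Z$. The error in $(\hat Z^+-\hat Z^-)/\hat Z$ is then at most $\eta(Z^++Z^-)/Z$, which is the error that Definition 2.1 allows.

The network feeds these estimates to the transformer's own update $g$. It uses $3WS=O(Lq)\,N^{1/5}\le N^{1/4}$ heads per layer. ∎

**Proof of Claim 3.** On every input, the $\eta$-robust accuracy is at most $1/N$ plus the average success probability of the network from Lemma A.7. Lemma A.6 applies to each fixed choice of the exponential variables. The expected robust accuracy is therefore at most
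$$\tfrac12+N^{-1/2}+(2L+1)/N\le\tfrac12+2^{1-q/2}.\qquad∎$$

### A.4 Remaining Proofs

**Proof of Theorem 2.2.** The upper bound follows from Theorem 3.1(a) and (b), adding identity layers if necessary.

For the lower bound, let $q=\lfloor m/(6L)\rfloor$. If $C$ is large enough, then $q\ge C_0L^2$. The trigger of Theorem 4.1 has length at most $(8q+4)^{L-1}\le m^{L-1}\le k$. The construction uses at most $m$ tokens, and its inputs have length at most $2^{(q+3)L}\le2^m\le n$. Detection with tolerance $1/4$ therefore forces $16W>2^{q/5}$, which gives $W\ge2^{cm/L}$. ∎

**Proof of Theorem 2.3.** We begin with the upper bound. If $\log W\le(\log k)^3$, use Theorem 3.1(c). Its width is at most $k^C\le W$, and $\log\log W\le3\log\log k$.

Otherwise, put $q=\lceil\sqrt{\log W}\,\rceil$ and $L=1+\lceil\log_qk\rceil$. Theorem 3.1(a) gives width $k^{O(q)}=2^{O((\log W)^{5/6})}\le W$. Since $\log\log W\le\log k$, we have $L=O(\log k/\log\log W)$.

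For the lower bound, suppose depth $L$ suffices. We may assume $2\le L\le\log k$. Put
$$q=\lceil C_0L^2+5\log(16W)\rceil=O(\log^2W).$$
Suppose that $4(2q+1)^{L-1}\le k$. Then $2q(L-1)+4\le k$ and $(q+3)L\le k$, so the construction of Theorem 4.1 fits the vocabulary and the context. Since $16W\le2^{q/5}$, its trigger cannot be detected, a contradiction. Hence $4(2q+1)^{L-1}>k$, which gives $L=\Omega(\log k/\log\log W)$. ∎

**Proof of Corollary 4.2.** Let $\Delta_\ell$ be the largest sup-norm distance between corresponding states of the exact run and an $\eta$-perturbed run after layer $\ell$. Softmax is 2-Lipschitz from the sup norm to the $\ell_1$ norm. Corresponding head outputs therefore differ by at most $\Lambda\Delta_{\ell-1}+2\Lambda^2\Delta_{\ell-1}+\Lambda\eta$. It follows that
$$\Delta_\ell\le3\Lambda^3\Delta_{\ell-1}+\Lambda^2\eta,\qquad\Delta_0=0.$$
So every next-token probability changes by at most $\Lambda(3\Lambda^3)^L\eta\le(2\Lambda)^{4L}\eta$.

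Take $\eta=2^{-q/20}$. Then this change is at most $2^{-q/40}$, and $W/\eta^2\le2^{q/5}$.

Now answer "present" exactly when the model emits $y$. Because the trigger is present with probability $1/2$, the exact accuracy of this rule is
$$\tfrac12+\mathbb P(y\mid\tilde{\mathbf s}\sqsubseteq\mathbf s)-\mathbb P(y).$$
By Theorem 4.1, this is at most $\frac12+2^{1-q/2}+2^{-q/40}\le\frac12+2^{1-q/40}$. The same argument applied to the opposite answer gives the other inequality. ∎
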